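# Learning Linear-Quadratic Regulators Efficiently with the Optimal Constant in the $\sqrt T$ Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the regret of learning a linear-quadratic regulator with unknown dynamics, including its leading constant. An efficient algorithm has expected regret at most $2k\sqrt{\psi T}+\tilde O(T^{1/3})$, where $k$ is the number of inputs and $\psi$ is an explicit function of the system. No algorithm improves on the leading term throughout a neighborhood of any system. Algorithms that are not told $T$ lose a further factor of at least $3/\sqrt8$.

## 1 Introduction

Linear-quadratic (LQ) control is a basic test case for learning with continuous states and actions. A state in $\mathbb R^d$ responds linearly to an input in $\mathbb R^k$ and to Gaussian noise, and each round incurs a quadratic cost. A controller that knows the dynamics should apply a fixed linear feedback. One that does not must pay to learn them, and regret measures this payment over $T$ rounds.

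Abbasi-Yadkori and Szepesvári (2011) showed that $\tilde O(\sqrt T)$ regret is possible, and Cohen, Koren and Mansour (2019) achieved it in polynomial time. Simchowitz and Foster (2020) identified the dependence on the dimensions as $\tilde\Theta(\sqrt{k^2dT})$. Their upper and lower bounds still differ by logarithms and by powers of system quantities, which can themselves be exponential in $d$. Later work has narrowed this gap, but to our knowledge the cost of learning a given system has remained unknown.

We show that this cost has a closed form. Let $W$ be the noise covariance, $P$ the solution of the Riccati equation, and $\Sigma$ the stationary state covariance under optimal feedback. The local minimax expected regret is

$$2k\sqrt{\psi T}\pm\tilde O(T^{1/3}),\qquad \psi=\operatorname{Tr}\big(PWP(\Sigma-W)\big).$$

The upper bound holds at finite horizons for an efficient algorithm whose only prior knowledge of the dynamics is a stabilizing policy. It also has a high-probability version with no factor of $\log T$ in the $\sqrt T$ term. The algorithm uses the horizon $T$, and we prove that this is necessary.

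The main idea is to regress the learner's inputs on its states in hindsight. This splits the regret into the residual of the regression and the error of the fitted gain. Only the residual carries information about the hard directions in parameter space, so the product of the two parts is at least about $k^2\psi T$. Our algorithm makes each part about $k\sqrt{\psi T}$.

### 1.1 Related work

Mania, Tu and Recht (2019) obtained $\tilde O(\sqrt T)$ regret by certainty equivalence, and Jedra and Proutiere (2022) gave bounds in expectation. Wang and Janson (2021, 2022) computed the exact asymptotics of one particular algorithm and proved an $O_p(\sqrt T)$ bound. Ziemann and Sandberg (2022) sharpened the system dependence of the lower bound using the van Trees inequality. Liu (2026) and Vignola, Zeilinger and Lee (2026) separate logarithmic from square-root regret in structured problems. None of these works gives matching constants.

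The closest results on constants concern simplified models. Colin, Hjalmarsson and Bombois (2022) showed that immediate exploration is optimal in an approximate model of the regret. Gradina (2026) proved a sharp constant, attained by probing and then committing, for a scalar problem without a state in which only the randomized part of an action is informative. In LQ control, deterministic changes of the gain are also informative, and a lower bound must account for them.

We borrow several ideas. Exploring first comes from the two works just discussed, and shaping the probe by the control objective is standard in experiment design (e.g., Wagenmaker, Simchowitz and Jamieson, 2021). The greedy epochs and the safeguard follow Cassel, Cohen and Koren (2020). The hard directions go back to Polderman (1986). Simchowitz and Foster (2020) use them together with the derivative formula (6) and a least-squares fit of the learner's gain. Our residual is analogous to the price dispersion of Keskin and Zeevi (2014). Lemma 11 is a van Trees inequality (Gill and Levit, 1995) restricted to an event, as in Lee et al. (2026). Its sharpness here comes from differentiating along directions that depend on the data.

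## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_H^2=v^\top Hv$. Let $n=d+k$. For $b\ge1$, a square matrix $F$ is *$b$-stable* if $\|F^s\|\le b(1-1/b)^s$ for all $s\ge0$.

### 2.1 Problem Setting and Background

**Linear-quadratic control.** A system $\theta=(A\ B)\in\mathbb R^{d\times n}$ starts at $x_1=0$. Its transitions and costs are

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t, \tag{1}$$

with $w_t\sim\mathcal N(0,W)$ i.i.d. The matrices $Q,R,W\succ0$ are known. The substitution $x\mapsto W^{-1/2}x$ preserves the costs and $\psi$, so we take $W=I$.

For stabilizable $\theta$, there is a unique pair $(P,K)$ such that $L=A+BK$ has spectral radius below one and

$$P=Q+K^\top RK+L^\top PL,\qquad RK+B^\top PL=0. \tag{2}$$

The policy $u=Kx$ is optimal, with average cost $J=\operatorname{Tr}P$. Define

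$$H=R+B^\top PB,\qquad \Sigma=L\Sigma L^\top+I,\qquad \psi=\|PL\Sigma^{1/2}\|_F^2 .$$

This agrees with the formula in the introduction. By (2), $\psi=0$ only when $A=0$. We write $K(\theta)$, $H(\theta)$, and so on to show the dependence on the system. A subscript $\star$ denotes evaluation at $\theta_\star=(A_\star\ B_\star)$.

**Problem definition.** An algorithm chooses $u_t$ from the states observed so far and an independent random seed. Its regret is $R_T=\sum_{t=1}^T(c_t-J)$. Throughout, $T\ge4$.

**Our assumptions.** We assume that:

1. $\alpha_0I\preceq Q,R\preceq\alpha_1I$ and $\|\theta_\star\|\le\vartheta$;
2. the learner has a gain $K_0$ with $\|K_0\|\le b_0$ for which $A_\star+B_\star K_0$ is $b_0$-stable.

Let $\Theta$ be the set of systems satisfying these conditions. The assumptions of Cohen et al. (2019) imply them, since a $(\kappa_0,\gamma_0)$-strongly stable policy has $b_0=\max\{\kappa_0,1/\gamma_0\}$. We do not need controllability, and the learner need not know $\vartheta$ or $b_0$.

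The symbol $C$ and the notation $O(\cdot)$ stand for factors bounded by a fixed polynomial in $n,\vartheta,b_0,\alpha_1,1/\alpha_0$. The notation $\tilde O(\cdot)$ also hides a fixed power of $\ell=\log(T/\delta)$, with $\delta=1$ in statements about expectations. No hidden factor involves $1/\psi$.

### 2.2 Stability

We use two facts about a $b$-stable matrix $F$:

$$\|E\|\le\tfrac1{2b^2}\ \Rightarrow\ F+E\text{ is $2b$-stable},\qquad X=FXF^\top+Y\ \Rightarrow\ \|X\|\le b^3\|Y\|. \tag{3}$$

For the first, expanding the power gives $\|(F+E)^s\|\le b(1-1/b+b\|E\|)^s$. For the second, use $X=\sum_{s\ge0}F^sY(F^s)^\top$.

### 2.3 Regret and Sensitivity of the Optimal Gain

Fix $\theta_\star\in\Theta$. Let $\mathcal B$ be the ball of radius $1/(2b_0^2(1+b_0))$ around it. By (3), $A+BK_0$ is $2b_0$-stable throughout $\mathcal B$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Run any algorithm on $\theta\in\mathcal B$. Put $v_t=u_t-Kx_t$ and $G_S=\sum_{t\le S}\|v_t\|_H^2$. Then*

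$$R_T=G_T-x_{T+1}^\top Px_{T+1}+\sum_{t\le T}\Big(2w_t^\top P(Lx_t+Bv_t)+w_t^\top Pw_t-\operatorname{Tr}P\Big). \tag{4}$$

*If $y_1=0$ and $y_{t+1}=Ly_t+w_t$, then*

$$\sum_{t\le S+1}\|x_t-y_t\|^2\le CG_S. \tag{5}$$

**Lemma 2.** *On $\mathcal B$, the matrix $L$ is $C$-stable. The maps $P,K,H,L,\Sigma$ are smooth, and their values and first two derivatives are $O(1)$. The function $\sqrt\psi$ is $O(1)$-Lipschitz. For every $\Delta\in\mathbb R^{d\times k}$, the derivative of $K$ satisfies*

$$\mathrm dK\big[(-\Delta K\ \ \Delta)\big]=-H^{-1}\Delta^\top PL. \tag{6}$$

The directions in (6) change the optimal gain, but they cannot be detected while playing $u=Kx$.

We measure gains in the norm $\|F\|_\star=\|H_\star^{1/2}F\Sigma_\star^{1/2}\|_F$. We also fix a matrix $U$ with $\|U\|_F=1$ and $P_\star L_\star\Sigma_\star^{1/2}=\sqrt{\psi_\star}\,U$.

## 3 Efficient Algorithm with the Optimal Constant

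In the algorithm below, sums run over the current epoch, and $g_t\sim\mathcal N(0,I_k)$ are independent draws.

> **Algorithm 1. ONCE: ONe probing phase, then Certainty Equivalence**
>
> **Input:** horizon $T$, gain $K_0$, parameter $\rho\ge1$.
>
> **Initialize:** $n_0=\tau=\lceil T^{1/3}\rceil$ and $\Gamma_0=I$.
>
> **For** $j=0,1,2,\dots$, stopping after round $T$:
>
> 1. **Play** $u_t=K_jx_t+\eta_t$, where $\eta_t=\Gamma_j^{1/2}g_t$, for $n_j$ rounds.
> 2. **Estimate the closed loop:** $\hat L_j=(\sum x_{t+1}x_t^\top)(\sum x_tx_t^\top)^{-1}$.
> 3. **If** $j\le1$, set $\hat B=\big(\sum(x_{t+1}-\hat L_jx_t)\eta_t^\top\big)(\sum\eta_t\eta_t^\top)^{-1}$. Otherwise keep $\hat B$.
> 4. **Compute the policy:** $\theta_{j+1}=(\hat L_j-\hat BK_j\ \ \hat B)$ and $K_{j+1}=K(\theta_{j+1})$.
> 5. **If** $j=0$, set $n_1=N=\tau+\lceil\rho\sqrt{\psi(\theta_1)T}\rceil$ and $\Gamma_1=H(\theta_1)^{-1}$. Otherwise set $n_{j+1}=2n_j$ and $\Gamma_{j+1}=0$.
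>
> **Safeguard:** if a step is undefined, or $\|K_j\|>T$, or $\|x_t\|>T$, play $u_t=K_0x_t$ from then on.

### 3.1 Warming up and probing

Epoch 0 provides a rough model, which is used to design the experiment of epoch 1. That experiment costs about $k$ per round and leaves a gain error that costs about $k\psi_\star/N$ per round. The sum $kN+k\psi_\star T/N$ is smallest at $N=\sqrt{\psi_\star T}$.

### 3.2 Exploiting and refitting

After epoch 1, the algorithm stops probing and freezes $\hat B$. It keeps refitting the closed loop, which the process noise excites for free. This confines the remaining error, to first order, to the directions in (6).

Each round takes a constant number of matrix-vector and outer products. The whole run also needs one Lyapunov solve and $O(\log T)$ least-squares and Riccati solves, which we treat as polynomial-time primitives.

## 4 Overview of Analysis

Our main result is the following pair of theorems.

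**Theorem 3 (upper bound).** *Let the true system be any $\theta_\star\in\Theta$.*

*(a) With $\rho=1$, Algorithm 1 satisfies*

$$\mathbb E R_T\le 2k\sqrt{\psi_\star T}+\tilde O(T^{1/3}).$$

*(b) Let $\delta\in(0,1)$ and $\rho=1+\sqrt{2\log(4/\delta)/k}$. With probability at least $1-\delta$,*

$$R_T\le2k\sqrt{\psi_\star T}+\big(6\sqrt{k\psi_\star}+2\|P_\star\|_F\big)\sqrt{T\log(4/\delta)}+\tilde O(T^{1/3}).$$

**Remark.** In the notation of Cohen et al. (2019), $W=\sigma^2I$ and $J_\star\le\nu$. Then $\psi_\star\le\sigma^2\|P_\star\|^2\operatorname{Tr}\Sigma_\star\le\nu^3/(\alpha_0\sigma^2)$. The $\sqrt T$ terms in (b) therefore total at most $10k\nu^{3/2}\alpha_0^{-1/2}\sigma^{-1}\sqrt{T\log(4/\delta)}$. The leading term of their main theorem is of order $n^3\nu^5\vartheta\,\alpha_0^{-4}\sigma^{-8}\sqrt T\log^2(T/\delta)$.

A lower bound must involve more than one system, since an algorithm could hard-code $K_\star$. Let $\mu_r$ be the prior under which the entries of $(\theta-\theta_\star)/r$ are independent, with density $\frac43\cos^4(\pi s/2)$ on $[-1,1]$.

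**Theorem 4 (lower bound).** *There is $r_0\ge1/C$ such that for all $\theta_\star\in\Theta$ and $0<r\le r_0$, every algorithm satisfies*

$$\int\mathbb E_\theta R_T\,d\mu_r(\theta)\ \ge\ 2k\sqrt{\psi_\star T}-C\big(r\sqrt T+r^{-2}\big).$$

*This holds even if the algorithm knows $\theta_\star$, $r$ and $T$.*

**Corollary 5.** *Let $\theta_\star\in\Theta$, and let $\Theta_T$ consist of the systems whose entries are within $T^{-1/6}$ of those of $\theta_\star$. For $T\ge C$,*

$$\inf_{\rm alg}\ \sup_{\theta\in\Theta_T}\mathbb E_\theta R_T=2k\sqrt{\psi_\star T}\pm\tilde O(T^{1/3}).$$

*For every nonempty open set $\Theta'\subseteq\Theta$,*

$$\lim_{T\to\infty}\frac1{\sqrt T}\inf_{\rm alg}\ \sup_{\theta\in\Theta'}\mathbb E_\theta R_T=\sup_{\theta\in\Theta'}2k\sqrt{\psi(\theta)}.$$

*Proof.* Systems in $\mathcal B$ satisfy our assumptions with $\vartheta+1$ and $2b_0$. The upper bounds thus follow from Theorem 3(a) and the Lipschitz property of $\sqrt\psi$. For the first lower bound, use Theorem 4 with $r=T^{-1/6}$. For the second, center the prior at any point of $\Theta'$, let $T\to\infty$, and then let $r\to0$. ∎

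The rest of this section lists the steps toward Theorem 3, with proofs in Appendix B. We assume $\rho=\tilde O(1)$ and $T\ge C\ell^p$, for sufficiently large $C$ and a sufficiently large absolute constant $p$. Appendix B.4 also covers smaller $T$.

### 4.1 Parameter estimation and boundedness of states

Let $m_j\le n_j$ be the number of rounds actually played in epoch $j$. Let $\Delta=\hat B-B_\star$ be the error of the frozen estimate.

**Lemma 6.** *There are a $d\times k$ matrix $Z$ with independent standard Gaussian entries and an event $\mathcal E$ of probability at least $1-(\delta/T)^{12}$ on which the following hold.*

1. *The safeguard is never used, and all $x_t$ and $g_t$ are $\tilde O(1)$.*
2. *$\theta_1-\theta_\star=\tilde O(\tau^{-1/2})$, and $\theta_j-\theta_\star=\tilde O(N^{-1/2})$ for $j\ge2$.*
3. *$E_j:=\hat L_j-(A_\star+B_\star K_j)=\tilde O(n_j^{-1/2})$ for every completed epoch.*
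4. *In epoch 1, $\sum g_tg_t^\top=NI+\tilde O(\sqrt N)$. In epoch $j\ge2$, $\sum x_tx_t^\top\preceq(1+\tilde O(\tau^{-1/2}))m_j\Sigma_\star+\tilde O(\sqrt{m_j})I$.*
5. *$Z=\tilde O(1)$ and $\Delta=N^{-1/2}ZH(\theta_1)^{1/2}+\tilde O(1/N)$.*

### 4.2 Policy computation

Put $\zeta=\|Z^\top U\|_F^2$, so that $\mathbb E\zeta=k$. This one variable governs the error of every greedy policy.

**Lemma 7.** *On $\mathcal E$, for all $j\ge2$,*

$$\|K_j-K_\star\|_\star\le\big(1+\tilde O(\tau^{-1/2})\big)\sqrt{\zeta\psi_\star/N}+\tilde O\big(n_j^{-1/2}+N^{-1}\big).$$

### 4.3 Regret analysis

Adding the cost of the probe to that of the greedy epochs gives the next bound.

**Lemma 8.** *On $\mathcal E$, we have $G_T\le(k\rho+\zeta/\rho)\sqrt{\psi_\star T}+\tilde O(T^{1/3})$.*

Theorem 3(a) follows by taking expectations in (4), with the safeguard limiting the cost outside $\mathcal E$. Part (b) follows from tail bounds on $\zeta$ and on the martingale in (4).

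## 5 The Matching Lower Bound

In this section and the next, $\theta\sim\mu_r$, and $\mathbb E$ and $\mathbb P$ include this draw. We take $r_0$ small enough that the prior is supported in the interior of $\mathcal B$. The quantity $G_S$ refers to the drawn system $\theta$.

The first lemma handles the negative terminal term in (4). It and Lemma 10 are proved in Appendix C.

**Lemma 9.** *For $C\le m<T$, every algorithm satisfies $\mathbb ER_T\ge(1-C/m)\,\mathbb EG_{T-m}-Cm$.*

For an interval $\mathcal I$ of $m$ rounds, define the Gram matrix, fitted gain and residual by

$$X_{\mathcal I}=\sum_{t\in\mathcal I}x_tx_t^\top,\qquad K_{\mathcal I}=\Big(\sum_{t\in\mathcal I}u_tx_t^\top\Big)X_{\mathcal I}^{-1},\qquad e_{\mathcal I}=\sum_{t\in\mathcal I}\|u_t-K_{\mathcal I}x_t\|_{H_\star}^2 .$$

When $X_{\mathcal I}$ is invertible, the normal equations give, for every gain $F$,

$$\sum_{t\in\mathcal I}\|u_t-Fx_t\|_{H_\star}^2=e_{\mathcal I}+\big\|H_\star^{1/2}(K_{\mathcal I}-F)X_{\mathcal I}^{1/2}\big\|_F^2. \tag{7}$$

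Call $\mathcal I$ *regular* if $(1-\epsilon)m\Sigma_\star\preceq X_{\mathcal I}\preceq(1+\epsilon)m\Sigma_\star$ and $\|K_{\mathcal I}-K_\star\|\le\epsilon$. Regularity is determined by the observed data. On a regular interval, (7) yields

$$\sum_{t\in\mathcal I}\|u_t-Fx_t\|_{H_\star}^2\in[1-\epsilon,1+\epsilon]\cdot\big(e_{\mathcal I}+m\|K_{\mathcal I}-F\|_\star^2\big). \tag{8}$$

**Lemma 10.** *One can choose $\epsilon=Cr\le1/4$ so that $H(\theta)\succeq(1-\epsilon)H_\star$ on the support of $\mu_r$, and so that every interval of $m$ rounds ending at round $S$ is irregular with probability at most $(C+\mathbb EG_S)/(r^2m)$.*

We fix this $\epsilon$. The central lemma says that if some gain chosen in hindsight explains the inputs well, then the optimal gain cannot be estimated well.

**Lemma 11.** *Let $\mathcal D$ consist of the random seed, $x_1,\dots,x_{S+1}$ and $u_1,\dots,u_S$. Let the event $\mathcal A$ and the gains $K',K''$ be functions of $\mathcal D$, with $\|K'-K_\star\|\le\epsilon$ on $\mathcal A$. If the expectations below are finite, then*

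$$\Big(\mathbb E\big[\mathbf 1_{\mathcal A}\|K''-K(\theta)\|_\star^2\big]\Big)^{1/2}\Big(\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{t\le S}\|u_t-K'x_t\|_{H_\star}^2\Big]+\frac C{r^2}\Big)^{1/2}\ge k\sqrt{\psi_\star}\,\mathbb P(\mathcal A)-Cr.$$

*Proof.* Fix data in $\mathcal A$, and let $z_t$ be the stacked vector $(x_t,u_t)$. The algorithm's decision rules do not depend on $\theta$, so the posterior density is

$$p(\theta)\propto\mu_r(\theta)\exp\Big(-\frac12\sum_{t\le S}\|x_{t+1}-\theta z_t\|^2\Big).$$

It is twice continuously differentiable and compactly supported. For $a\le k$ and $b\le d$, with $\mathbf e_a,\mathbf e_b$ standard basis vectors, define

$$\Delta_{ab}=U\mathbf e_b\mathbf e_a^\top H_\star^{1/2},\qquad V_{ab}=(-\Delta_{ab}K'\ \ \Delta_{ab}),\qquad Y(\theta)=H_\star^{1/2}\big(K(\theta)-K''\big)\Sigma_\star^{1/2}.$$

Let $\partial_{ab}$ denote differentiation in $\theta$ along $V_{ab}$. The data are fixed, so this direction is constant.

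Both $\theta-\theta_\star$ and $K'-K_\star$ are $O(r)$. Lemma 2 therefore gives $\partial_{ab}K(\theta)=-H_\star^{-1}\Delta_{ab}^\top P_\star L_\star+O(r)$, and hence

$$\partial_{ab}Y_{ab}=-\sqrt{\psi_\star}\,\|U\mathbf e_b\|^2+O(r).$$

Summing over $a,b$ and integrating by parts,

$$\mathbb E\Big[\sum_{a,b}Y_{ab}\,\partial_{ab}\log p\ \Big|\ \mathcal D\Big]=k\sqrt{\psi_\star}+O(r). \tag{9}$$

Since $\int\partial_{ab}^2p=0$, we have $\mathbb E[(\partial_{ab}\log p)^2\mid\mathcal D]=-\mathbb E[\partial_{ab}^2\log p\mid\mathcal D]$. The likelihood contributes to $-\sum_{a,b}\partial_{ab}^2\log p$ exactly

$$\sum_{t\le S}\sum_{a,b}\|V_{ab}z_t\|^2=\sum_{t\le S}\sum_{a,b}\|\Delta_{ab}(u_t-K'x_t)\|^2=\sum_{t\le S}\|u_t-K'x_t\|_{H_\star}^2 .$$

The prior contributes at most $Cr^{-2}\sum_i\sec^2(\pi s_i/2)$, where the $s_i$ are the entries of $(\theta-\theta_\star)/r$. This bound is nonnegative and integrable against $p$, and its mean under $\mu_r$ is $O(r^{-2})$.

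Multiply (9) by $\mathbf 1_{\mathcal A}$, take expectations, and apply Cauchy–Schwarz, using $\|Y\|_F=\|K''-K(\theta)\|_\star$. ∎

*Proof of Theorem 4.* For $T\le C$, the claim follows from $R_T\ge-TJ$. Otherwise we may assume $\mathbb ER_T\le2k\sqrt{\psi_\star T}$. Put $S=T-\lceil T^{1/4}\rceil$. Lemma 9 gives

$$\mathbb EG_S=O(\sqrt T),\qquad \mathbb ER_T\ge\mathbb EG_S-O(T^{1/4}).$$

Let $\mathcal I=\{1,\dots,S\}$, and let $\mathcal A$ be the event that $\mathcal I$ is regular. By Lemma 10, $\mathbb P(\mathcal A)\ge1-O(r^{-2}T^{-1/2})$. Set

$$a=\mathbb E[\mathbf 1_{\mathcal A}e_{\mathcal I}],\qquad b=\mathbb E\big[\mathbf 1_{\mathcal A}\|K_{\mathcal I}-K(\theta)\|_\star^2\big].$$

By Lemma 10 and (8) with $F=K(\theta)$, we have $\mathbb EG_S\ge(1-\epsilon)^2(a+Sb)$. Lemma 11 with $K'=K''=K_{\mathcal I}$ gives

$$a+Cr^{-2}+Sb\ \ge\ 2\sqrt{Sb\,(a+Cr^{-2})}\ \ge\ 2\sqrt S\big(k\sqrt{\psi_\star}\,\mathbb P(\mathcal A)-Cr\big).$$

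Thus $\mathbb EG_S\ge2k\sqrt{\psi_\star T}-O(r\sqrt T+r^{-2})$. The remaining $O(T^{1/4})$ is absorbed because $r\sqrt T+r^{-2}\ge T^{1/3}$. ∎

## 6 The Price of an Unknown Horizon

An algorithm is *horizon-free* if its decision rules do not depend on $T$. No such algorithm attains the constant of Theorem 3(a) throughout a neighborhood of a system with $A_\star\ne0$, because $3/\sqrt2>2$.

**Theorem 12.** *For $\theta_\star\in\Theta$ and $0<r\le r_0$, every horizon-free algorithm satisfies*

$$\limsup_{T\to\infty}\frac1{\sqrt T}\int\mathbb E_\theta R_T\,d\mu_r(\theta)\ \ge\ \frac3{\sqrt2}\,k\sqrt{\psi_\star}-Cr.$$

*Proof.* Call the left side $c$. We may assume $c\le3k\sqrt{\psi_\star}$. Lemma 9 with $m=\lceil S^{1/4}\rceil$ and $T=S+m$ shows that $c\ge0$ and $\mathbb EG_S\le(c+o(1))\sqrt S$.

*Blocks.* Let $q=1-r$, $T_{-1}=0$, and $T_j=\lceil T_0q^{-2j}\rceil$ for a large integer $T_0$. Let $\mathcal I_j=(T_{j-1},T_j]$, and let $m_j$ now denote its length. For large $T_0$ we have $m_j\ge rT_j/2$, so the bounds of Lemma 10 sum to $O(r^{-4}T_0^{-1/2})$. Fix $T_0$ so that all blocks are regular with probability at least $1-r$.

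Set $(e_j,F_j)=(e_{\mathcal I_j},K_{\mathcal I_j})$ if block $j$ is regular, and $(e_j,F_j)=(0,K(\theta))$ otherwise. The quadratic

$$\Phi_j(F)=\sum_{i\le j}\big(e_i+m_i\|F_i-F\|_\star^2\big)$$

is minimized at $\bar F_j=T_j^{-1}\sum_{i\le j}m_iF_i$. Write $\Lambda_j=\Phi_j(\bar F_j)$ and $D_j=\Phi_j(K(\theta))$. By (8) and Lemma 10,

$$0\le\Lambda_j\le D_j\le(1-\epsilon)^{-2}G_{T_j}. \tag{10}$$

We have $\Phi_j(F)=\Lambda_j+T_j\|F-\bar F_j\|_\star^2$ and $T_{j-1}(\bar F_j-\bar F_{j-1})=m_j(F_j-\bar F_j)$. For $j\ge1$, it follows that

$$\begin{aligned}
D_j-\Lambda_j&=T_j\|\bar F_j-K(\theta)\|_\star^2,\\
D_j-D_{j-1}&=e_j+m_j\|F_j-K(\theta)\|_\star^2,\\
\Lambda_j-\Lambda_{j-1}&=e_j+m_j\frac{T_j}{T_{j-1}}\|F_j-\bar F_j\|_\star^2 .
\end{aligned}$$

*An estimator.* Let $K_j''=\frac25F_j+\frac35\bar F_j$. Combine the three identities with

$$\big\|\tfrac25X+\tfrac35Y\big\|_\star^2=\tfrac25\|X\|_\star^2+\tfrac35\|Y\|_\star^2-\tfrac6{25}\|X-Y\|_\star^2 .$$

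The resulting coefficient of $e_j$ is negative, so dropping that term gives

$$\|K_j''-K(\theta)\|_\star^2\le\frac25\frac{D_j-D_{j-1}}{m_j}+\frac35\frac{D_j-\Lambda_j}{T_j}-\frac6{25}\frac{T_{j-1}}{T_j}\frac{\Lambda_j-\Lambda_{j-1}}{m_j}.$$

Define $\phi_j=\mathbb ED_j/\sqrt{T_j}$, $\lambda_j=\mathbb E\Lambda_j/\sqrt{T_j}$ and $h_j=\sqrt{T_j}\,\mathbb E\|K_j''-K(\theta)\|_\star^2$. The first two sequences are bounded by (10). Since $T_{j-1}/T_j\to q^2$,

$$h_j\le\frac25\frac{\phi_j-q\phi_{j-1}}{1-q^2}+\frac35(\phi_j-\lambda_j)-\frac{6q^2}{25}\frac{\lambda_j-q\lambda_{j-1}}{1-q^2}+o(1).$$

In particular, $h_j$ is bounded. Average over $1\le j\le M$. The boundary terms vanish as $M\to\infty$, and (10) gives

$$\limsup_{M\to\infty}\frac1M\sum_{j=1}^M(h_j+\beta_1\lambda_j)\le\frac{\beta_2\,c}{(1-\epsilon)^2}, \tag{11}$$

where

$$\beta_1=\frac35+\frac{6q^2}{25(1+q)}=\frac{18}{25}+O(r),\qquad \beta_2=\frac35+\frac2{5(1+q)}=\frac45+O(r).$$

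*The information constraint.* Let $\mathcal A$ be the event that blocks $0,\dots,j$ are regular. On $\mathcal A$, the gains $\bar F_j$ and $K_j''$ are functions of the data, and $\|\bar F_j-K_\star\|\le\epsilon$. By (8), on $\mathcal A$ we also have $\sum_{t\le T_j}\|u_t-\bar F_jx_t\|_{H_\star}^2\le(1+\epsilon)\Lambda_j$.

Lemma 11 with $S=T_j$, $K'=\bar F_j$ and $K''=K_j''$ now gives $\sqrt{h_j\lambda_j}\ge k\sqrt{\psi_\star}-O(r)-o(1)$. Hence

$$h_j+\beta_1\lambda_j\ge2\sqrt{\beta_1}\,k\sqrt{\psi_\star}-O(r)-o(1).$$

Substitute this into (11), and note that $2\sqrt{18/25}\,\big/\,(4/5)=3/\sqrt2$. ∎

We leave open the exact horizon-free constant and the true order of the remainder in Corollary 5.

## References

- Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.
- A. Cassel, A. Cohen and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. ICML, 2020.
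- A. Cohen, T. Koren and Y. Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. ICML, 2019.
- K. Colin, H. Hjalmarsson and X. Bombois. Optimal exploration strategies for finite horizon regret minimization in some adaptive control problems. arXiv:2211.07949, 2022.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.
- I. Gradina. Information–exploration duality under identification: sharp regret constants, probe-variance caps, and the alignment price of confounding. arXiv:2612.11287, 2026.
- Y. Jedra and A. Proutiere. Minimal expected regret in linear quadratic control. AISTATS, 2022.
- N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. Operations Research, 2014.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics, 2000.
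- B. D. Lee, A. Tsiamis, N. Matni, M. Morari and J. Lygeros. The fragility of learning LQG controllers. arXiv:2604.24442, 2026.
- Z. Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.
- H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.
- J. W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. Systems & Control Letters, 1986.
- M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.
- L. Vignola, M. Zeilinger and B. D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.
- A. Wagenmaker, M. Simchowitz and K. Jamieson. Task-optimal exploration in linear dynamical systems. ICML, 2021.
- F. Wang and L. Janson. Exact asymptotics for linear quadratic adaptive control. JMLR, 2021.
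- F. Wang and L. Janson. Rate-matching the regret lower-bound in the linear quadratic regulator with unknown dynamics. Preprint, 2022.
- I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

## A Preliminaries

### A.1 Concentration inequalities

We use three standard bounds, valid for every $z>0$.

- **(I1)** (Azuma.) A sum of $m$ martingale differences, each bounded in absolute value by $a$, exceeds $a\sqrt{2mz}$ with probability at most $e^{-z}$.
- **(I2)** (Laurent and Massart, 2000, Lemma 1.) Let $\xi_i$ be independent standard Gaussians and $a_i\ge0$. The sum $\sum_ia_i(\xi_i^2-1)$ exceeds $2\|a\|_2\sqrt z+2\|a\|_\infty z$ with probability at most $e^{-z}$. It is below $-2\|a\|_2\sqrt z$ with probability at most $e^{-z}$.
- **(I3)** Let the vectors $a_t$ be predictable and let $V>0$ be deterministic. The event that $\sum_tw_t^\top a_t>\sqrt{2Vz}$ and $\sum_t\|a_t\|^2\le V$ has probability at most $e^{-z}$. This is Markov's inequality for $\exp(\lambda\sum w_t^\top a_t-\frac{\lambda^2}2\sum\|a_t\|^2)$ with $\lambda=\sqrt{2z/V}$.

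**Lemma 13.** *Let $b=O(1)$, let $F$ be $b$-stable, and let $\|B'\|\le b$. Consider $x_{t+1}=Fx_t+B'g_t+w_t$ from a fixed $x_1$, and define $\Sigma'=F\Sigma'F^\top+I+B'B'^\top$. There is $\bar x=\tilde O(1)$, depending only on $b,n,\ell$, with the following property. If $m\le T$ and $\|x_1\|\le2\bar x$, then with probability at least $1-(\delta/T)^{13}$:*

*(a) $\|x_t\|\le\|F^{t-1}\|\|x_1\|+\bar x$ for $t\le m+1$, and $g_t,w_t=\tilde O(1)$ for $t\le m$;*

*(b) the sums over $t\le m$ of $x_tg_t^\top$, $x_tw_t^\top$, $w_tg_t^\top$, $g_tg_t^\top-I$ and $w_tw_t^\top-I$ are $\tilde O(\sqrt m)$;*

*(c) $\sum_{t\le m}x_tx_t^\top=m\Sigma'+\tilde O(\sqrt m)$.*

*Separately, if $x_1=0$ and $B'=0$, then every interval $\mathcal I$, of any length $m$, satisfies*

*(d) $\mathbb E\|\sum_{t\in\mathcal I}x_tx_t^\top-m\Sigma'\|^2=O(m)$.*

*Proof.* Clip every coordinate of $g_t$ and $w_t$ to $[-\beta,\beta]$, where $\beta=C\sqrt\ell$. Clipping changes nothing except with probability $2nTe^{-\beta^2/2}$. The clipped process satisfies (a) with $\bar x=b^2(b+1)\sqrt n\beta$.

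The clipped coordinates are independent and symmetric. Every entry in (b) is therefore a sum of martingale differences bounded by $\tilde O(1)$, apart from the diagonal entries of the last two sums. Apply (I1) to the martingale entries, and apply (I2) to the diagonal entries with the unclipped variables. Taking $z=C\ell$ and a union bound proves (a) and (b).

Let $\xi_t=B'g_t+w_t$ and $X=\sum_{t=s}^{s'}x_tx_t^\top$. Summing the recursion for $x_{t+1}x_{t+1}^\top$ gives

$$X-FXF^\top=x_sx_s^\top-x_{s'+1}x_{s'+1}^\top+\sum_{t=s}^{s'}\big(Fx_t\xi_t^\top+\xi_tx_t^\top F^\top+\xi_t\xi_t^\top\big).$$

For $s=1$ and $s'=m$, parts (a) and (b) show that the right side is $m(I+B'B'^\top)+\tilde O(\sqrt m)$. Then (3) gives (c).

In (d), the states have $O(1)$ fourth moments. The right side minus $mI$ consists of two boundary terms and $m$ martingale differences, each with $O(1)$ second moment. Its mean squared Frobenius norm is thus $O(m)$, and (3) applies again. ∎

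### A.2 Proof of Lemma 2

On $\mathcal B$, the gain $K_0$ is stabilizing, and its cost-to-go matrix is $O(1)$ by (3). Optimality gives $P=O(1)$. From (2) we get $P\succeq\alpha_0I$, $K=O(1)$ and $L^\top PL\preceq(1-\alpha_0/\|P\|)P$. Hence $L$ is $C$-stable and $\Sigma=O(1)$. Also $H\succeq\alpha_0I$.

Linearize (2) along $(\dot A\ \dot B)$, and put $E=\dot A+\dot BK$. The second equation of (2) cancels the $\dot K$ terms in the first, leaving

$$\dot P=L^\top\dot PL+E^\top PL+L^\top PE,\qquad H\dot K=-\dot B^\top PL-B^\top\dot PL-B^\top PE.$$

This system is triangular and invertible in $(\dot P,\dot K)$. The implicit function theorem gives a smooth local solution of (2). That solution is stabilizing, so by uniqueness it equals $(P(\theta),K(\theta))$.

The displayed equations and $\dot\Sigma=L\dot\Sigma L^\top+\dot L\Sigma L^\top+L\Sigma\dot L^\top$ bound the first derivatives through (3). Differentiating again gives equations with the same invertible operators, whose other terms are polynomials in quantities already bounded. This bounds the second derivatives.

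The matrix square root is Lipschitz on $\{\Sigma\succeq I\}$, so $\sqrt\psi=\|PL\Sigma^{1/2}\|_F$ is $O(1)$-Lipschitz. Finally, along $(-\Delta K\ \ \Delta)$ we have $E=0$ and hence $\dot P=0$, which gives (6). ∎

### A.3 Proof of Lemma 1

Expanding with (2) gives

$$c_t+\|Lx_t+Bv_t\|_P^2=\|x_t\|_P^2+\|v_t\|_H^2.$$

Substitute $x_{t+1}=Lx_t+Bv_t+w_t$ and sum over $t$ to obtain (4). Next, $x_t-y_t=\sum_{s<t}L^{t-1-s}Bv_s$, and $\sum_s\|L^s\|=O(1)$ by Lemma 2. Young's convolution inequality and $H\succeq\alpha_0I$ give (5). ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 6

By Lemma 2, (3) and $\Gamma_1\preceq R^{-1}$, we can fix $b=O(1)$ and $\epsilon_1\ge1/C$ such that

$$\|K_j\|\le b,\qquad \|B_\star\Gamma_j^{1/2}\|\le b,\qquad A_\star+B_\star K_j\text{ is $b$-stable} \tag{12}$$

whenever $j=0$ or $\|\theta_j-\theta_\star\|\le\epsilon_1$. Let $\bar x$ be given by Lemma 13 for this $b$.

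We show by induction that every epoch begins with (12) in force and with a state of norm at most $2\bar x$. This holds for epoch 0. If it holds for epoch $j$, condition on the past and apply Lemma 13 to that epoch run without the safeguard. Let $\mathcal E$ be the event that all these applications succeed. There are at most $T$ of them, which gives the stated probability.

In a successful epoch, the states have norm at most $(2b+1)\bar x\le T$, so the safeguard is not used. A completed epoch has at least $\tau$ rounds, and $b(1-1/b)^\tau\le1/2$. Its final state therefore has norm at most $2\bar x$. By Lemma 13(c), its Gram matrix is at least $n_jI/2$. Thus

$$E_j=\Big(\sum(B_\star\eta_t+w_t)x_t^\top\Big)\Big(\sum x_tx_t^\top\Big)^{-1}=\tilde O(n_j^{-1/2}).$$

For $j\le1$, the identity $x_{t+1}-\hat L_jx_t=B_\star\eta_t+w_t-E_jx_t$ gives

$$\hat B-B_\star=\Big(\sum w_tg_t^\top-E_j\sum x_tg_t^\top\Big)\Big(\sum g_tg_t^\top\Big)^{-1}\Gamma_j^{-1/2}=\tilde O(n_j^{-1/2}). \tag{13}$$

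For every $j$,

$$\theta_{j+1}-\theta_\star=\big(E_j-(\hat B-B_\star)K_j\ \ \ \hat B-B_\star\big). \tag{14}$$

This has the size claimed in item 2, and is at most $\epsilon_1$ because $T\ge C\ell^p$. The induction is complete, and items 1–3 follow. The hidden constants do not grow with $j$, since $b$ and $\bar x$ are fixed. Epoch 1 is completed because $\tau+N=\tilde O(\sqrt T)<T$.

The first part of item 4 is Lemma 13(b). For $j\ge2$, subtracting the two Lyapunov equations and using (3) gives $\Sigma'-\Sigma_\star=O(\|K_j-K_\star\|)=\tilde O(\tau^{-1/2})$. The second part then follows from Lemma 13(c) and $\Sigma_\star\succeq I$.

For item 5, define

$$Z=\Big(\sum w_tg_t^\top\Big)\Big(\sum g_tg_t^\top\Big)^{-1/2},$$

with sums over $\tau<t\le\tau+N$. To define $Z$ outside $\mathcal E$ as well, extend the noise sequences indefinitely and put $N=\tau$ if the algorithm does not compute $N$. Conditionally on epoch 0 and all the $g_t$, the entries of $Z$ are independent standard Gaussians. On $\mathcal E$ we have

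$$Z=\tilde O(1),\qquad E_1\sum x_tg_t^\top=\tilde O(1),\qquad \Big(\sum g_tg_t^\top\Big)^{-1/2}=N^{-1/2}I+\tilde O(1/N).$$

Substituting into (13) proves item 5. ∎

### B.2 Proof of Lemma 7

We first show that for $j\ge2$,

$$K_j-K_\star=-H_\star^{-1}\Delta^\top P_\star L_\star+\tilde O\big(n_j^{-1/2}+N^{-1}\big). \tag{15}$$

For $j=2$, this holds because $K_2-K_\star$ and $\Delta$ are $\tilde O(N^{-1/2})$ and $n_2=2N$. For $j\ge3$, rewrite (14) as

$$\theta_j-\theta_\star=(-\Delta K_\star\ \ \Delta)+\big(E_{j-1}-\Delta(K_{j-1}-K_\star)\ \ \ 0\big).$$

The second summand is $\tilde O(n_j^{-1/2}+N^{-1})$, and $\|\theta_j-\theta_\star\|^2=\tilde O(1/N)$. Taylor's theorem and (6) give (15).

By item 5 of Lemma 6,

$$\|H_\star^{-1}\Delta^\top P_\star L_\star\|_\star=\sqrt{\psi_\star}\,\|H_\star^{-1/2}\Delta^\top U\|_F\le\|H_\star^{-1/2}H(\theta_1)^{1/2}\|\sqrt{\zeta\psi_\star/N}+\tilde O(1/N).$$

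The operator norm on the right is at most $1+\tilde O(\tau^{-1/2})$, since $H(\theta_1)-H_\star=\tilde O(\tau^{-1/2})$. ∎

### B.3 Proof of Lemma 8

Put $s=\sqrt{\psi_\star T}$. Since $\sqrt\psi$ is Lipschitz and $\sqrt{T/\tau}\le\tau$, we have $N=\rho s+\tilde O(\tau)$. Also $\tau\le N\le\tilde O(\sqrt T)$. It follows that $s=\tilde O(N)$ and

$$\frac{s^2}N=\frac s\rho+\frac{s(\rho s-N)}{\rho N}=\frac s\rho+\tilde O(\tau).$$

Epoch 0 contributes $\tilde O(\tau)$ to $G_T$.

In epoch 1, $v_t=(K_1-K_\star)x_t+\eta_t$. By Lemma 6,

$$\sum\|\eta_t\|_{H_\star}^2=\operatorname{Tr}\Big(\Gamma_1^{1/2}H_\star\Gamma_1^{1/2}\sum g_tg_t^\top\Big)=kN\big(1+\tilde O(\tau^{-1/2})\big),$$

and $\sum\|(K_1-K_\star)x_t\|_{H_\star}^2=\tilde O(N/\tau)$. By Cauchy–Schwarz, this epoch contributes $kN+\tilde O(N\tau^{-1/2})=k\rho s+\tilde O(\tau)$.

In epoch $j\ge2$, $v_t=(K_j-K_\star)x_t$. By items 2 and 4 of Lemma 6, its contribution is at most

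$$\big(1+\tilde O(\tau^{-1/2})\big)m_j\|K_j-K_\star\|_\star^2+\tilde O(\sqrt T/N).$$

There are $O(\log T)$ such epochs, with $m_j\le n_j$ and $\sum_jm_j\le T$. Lemma 7 and Minkowski's inequality give

$$\Big(\sum_{j\ge2}m_j\|K_j-K_\star\|_\star^2\Big)^{1/2}\le\big(1+\tilde O(\tau^{-1/2})\big)\sqrt{\zeta s^2/N}+\tilde O\big(1+\sqrt T/N\big).$$

Since $\zeta s^2/N=\tilde O(N)$, these epochs together contribute at most

$$\frac{\zeta s^2}N+\tilde O\Big(\frac N{\sqrt\tau}+\sqrt N+\sqrt{\frac TN}+\frac T{N^2}\Big)=\frac{\zeta s}\rho+\tilde O(\tau).$$

Adding the three contributions proves the lemma. ∎

### B.4 Proof of Main Theorem (Theorem 3)

*A crude bound.* Let $\bar w=1+\max_{t\le T}(\|w_t\|+\|g_t\|)$. Until the safeguard is used, $\|x_t\|\le T$ and $\|u_t\|\le T^2+C\bar w$. At the switch, the state is therefore $O(T^2\bar w)$, and it remains so under $K_0$. On every trajectory,

$$\max\{R_T,G_T\}\le CT^5\bar w^2. \tag{16}$$

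We have $\mathbb E\bar w^4\le CT$, and $\bar w=\tilde O(1)$ with probability at least $1-\delta$. If $T<C\ell^p$, then $T=\tilde O(1)$, and (16) already proves both parts. Assume now that $T\ge C\ell^p$.

*Part (a).* Take $\delta=1$. The sum in (4) has mean zero, so $\mathbb ER_T\le\mathbb EG_T$. By (16) and Cauchy–Schwarz,

$$\mathbb E[G_T\mathbf 1_{\mathcal E^c}]\le CT^{11/2}\,T^{-6}\le C.$$

By Lemma 8, $\zeta\ge0$ and $\mathbb E\zeta=k$, we have $\mathbb E[G_T\mathbf 1_{\mathcal E}]\le2k\sqrt{\psi_\star T}+\tilde O(T^{1/3})$.

*Part (b).* Put $z=\log(4/\delta)$. Let $\mathcal E'$ be the intersection of $\mathcal E$ with the event of Lemma 13(c) for the process $y_t$ of Lemma 1, with $m=T$. Then $\mathbb P(\mathcal E')\ge1-\delta/4$.

On $\mathcal E'$, we have $\sum_t\|P_\star L_\star y_t\|^2=\psi_\star T+\tilde O(\sqrt T)$ and $G_T=\tilde O(\sqrt T)$. By (5), the vectors $a_t=P_\star(L_\star x_t+B_\star v_t)$ satisfy

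$$\Big(\sum_t\|a_t\|^2\Big)^{1/2}\le\sqrt{\psi_\star T}+\tilde O(T^{1/4}),$$

where the right side is deterministic. For each inequality below, the probability that $\mathcal E'$ holds and the inequality fails is at most $\delta/4$:

$$\begin{aligned}
2\sum_tw_t^\top a_t&\le\sqrt{8\psi_\star Tz}+\tilde O(T^{1/4}),\\
\sum_t(w_t^\top P_\star w_t-\operatorname{Tr}P_\star)&\le2\|P_\star\|_F\sqrt{Tz}+2\|P_\star\|z,\\
\zeta&\le k+2\sqrt{kz}+2z\le k\rho^2 .
\end{aligned}$$

The first uses (I3), and the other two use (I2). For $\zeta$, the weights are the eigenvalues of $UU^\top$, each repeated $k$ times.

When all these events hold, Lemma 8 gives

$$G_T\le2k\rho\sqrt{\psi_\star T}+\tilde O(T^{1/3})=2k\sqrt{\psi_\star T}+\sqrt{8k\psi_\star Tz}+\tilde O(T^{1/3}).$$

Substitute into (4) and use $\sqrt{8k}+\sqrt8\le6\sqrt k$. ∎

## C Proofs of Section 5

### C.1 Proof of Lemma 9

It suffices to prove the inequality for each fixed $\theta\in\mathcal B$. We may assume the expected total cost is finite, so that all states and inputs have finite second moments. Put $S=T-m$, $a_t=\mathbb E_\theta\|x_t\|_P^2$ and $b=\sum_{t=S+1}^T\mathbb E_\theta c_t$. By (4), for $S<i\le T$,

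$$\sum_{t<i}\mathbb E_\theta c_t=(i-1)J+\mathbb E_\theta G_{i-1}-a_i\ \ge\ SJ+\mathbb E_\theta G_S-a_i. \tag{17}$$

If $b\ge a_{S+1}$, take $i=S+1$ and add $b$. The expected total cost is then at least $SJ+\mathbb E_\theta G_S$.

Otherwise, choose $i\in(S,T]$ with $\mathbb E_\theta c_i\le b/m$. Since $P\preceq CQ$, we have $a_i\le Ca_{S+1}/m$. By (5), $a_{S+1}\le C(1+\mathbb E_\theta G_S)$. Costs are nonnegative, so (17) bounds the expected total cost below by

$$SJ+\mathbb E_\theta G_S-\frac Cm(1+\mathbb E_\theta G_S).$$

In either case, subtract $TJ$ and use $J=O(1)$. ∎

### C.2 Proof of Lemma 10

By Lemma 2, $H(\theta)$, $K(\theta)$ and $\Sigma(\theta)$ are within $O(r)$ of their values at $\theta_\star$. This gives the claim about $H$.

Let $y_t$ be as in Lemma 1. By Markov's inequality and Lemma 13(d), except with probability $(C+\mathbb EG_S)/(r^2m)$,

$$G_S\le r^2m\qquad\text{and}\qquad\Big\|\sum_{t\in\mathcal I}y_ty_t^\top-m\Sigma(\theta)\Big\|\le rm .$$

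On this event, $\sum_{t\in\mathcal I}\|y_t\|^2=O(m)$, and $\sum_{t\in\mathcal I}\|x_t-y_t\|^2=O(r^2m)$ by (5). Cauchy–Schwarz gives $X_{\mathcal I}=m\Sigma_\star+O(rm)$. Since $\Sigma_\star\succeq I$, this is the first condition for regularity. For small enough $r_0$, it also gives $X_{\mathcal I}\succeq mI/2$.

Now (7) with $F=K(\theta)$ yields

$$\tfrac12\alpha_0m\|K_{\mathcal I}-K(\theta)\|_F^2\le CG_S\le Cr^2m.$$

Thus $K_{\mathcal I}-K_\star=O(r)$, which is the second condition. Choose $\epsilon=Cr$ to dominate these errors, and then choose $r_0\ge1/C$ small enough that $\epsilon\le1/4$. ∎
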